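# Next-Word Prediction at the Edge: The Optimal Trade-Off Between Regret and User Impatience Under an Energy Budget

Claude

*Autonomous unpublished manuscript*

***Abstract*—A mobile keyboard that queries at most $n$ of $N$ language models per round must balance click-through rate, user impatience, and an energy budget of $b$ per round. The DONUT algorithm of Wang, Shao, and Lui gives upper bounds on these metrics. We determine the best possible trade-off when energy costs and in-time indicators are i.i.d. over rounds and observed before each decision. Our index algorithm, QUIP, is never ahead of its cumulative budget. On every fixed instance, the least time-averaged regret over $T$ rounds with total impatience at most $A$ is $(\kappa+o(1))/(nA)$ for $1\ll A\ll\sqrt T$, where $\kappa$ is explicit. Suitably tuned, QUIP attains this constant, whereas DONUT can miss it by a factor $\Omega(N)$. For costs in $[0,1]$, $b\le n\le N/2$, in-time probabilities at least $p$, and $48N^2/\min\{b,np\}\le A\le NT/16$, the minimax regret is $\Theta\big(N^2/(bA)+\sqrt{N/(nT)}\big)$, and QUIP attains it too.**

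***Index Terms*—Age of information, combinatorial bandits, distributed inference, online control, online learning.**

## I. Introduction

Edge servers allow a user device to consult several trained language models for each next-word prediction. Wang, Shao, and Lui [1] formulated the choice among these models as a constrained bandit problem. The device seeks a high click-through rate (CTR) under unknown accuracies, must respect an energy budget, and accumulates *impatience* for every model that it leaves unused. With $N$ and $n$ fixed, their algorithm DONUT has time-averaged regret $O((1+\alpha)/V+\sqrt{\log T/T})$ and total impatience $O(1+(1+V)/\alpha)$ for parameters $V,\alpha$. It meets the budget in the long-run mean.

These bounds do not say how much regret a given level of impatience must cost. Two difficulties stand in the way of an answer.

First, the cost of refreshing a model is not just its accuracy gap. It depends on the model it displaces, on the current energy costs, and on the price of energy, which is unknown and need not be unique. An optimal algorithm must refresh each model almost periodically and wait for favorable conditions to do so.

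Second, a hard energy limit forces the device to idle at times. Impatience grows during these rounds and then calls for more energy.

We address both difficulties with QUIP (quadratic-impatience pricing). Our contributions are as follows.

- *Algorithm Design:* QUIP takes $O(N)$ operations per round and knows the horizon but no distribution. It meets the cumulative budget in every round on every sample path, and its energy backlog has a deterministic bound (Theorem 1).
- *Exact Trade-Off:* On each fixed instance, every budget-feasible policy with impatience $o(T)$ has $n\cdot\mathrm{Reg}\cdot\mathrm{Imp}\ge\kappa-o(1)$, even if it knows the instance. QUIP attains equality over a range of parameters that does not depend on the instance (Theorem 3). On some instances with $\kappa\le1$, DONUT's limiting product is at least $(N-2)/4$ (Proposition 1).
- *Minimax Trade-Off:* Under the conditions in the abstract, we determine the minimax regret up to universal constants (Theorem 4). If the backlog is also capped at $\bar Q\ge 8n\ln(1+2n/b)$ and $b\le n/4$, we determine the additional cost up to a factor $\ln(1+2n/b)$.

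**Table I. Regret guarantees with total impatience at most $A$, for $A$ above each method's threshold**

| Method | Time-averaged regret | Energy guarantee | Matching lower bound |
|---|---|---|---|
| LAES [2] | $O\big(\frac{N^3}{npA}+\sqrt{\frac{N\log T}{nT}}\big)$ | none (the case $b=n$) | no |
| DONUT [1] ($N,n$ fixed, budget slack $\epsilon$) | $O\big(\frac{1+1/\epsilon}{pA}+\sqrt{\frac{\log T}{T}}\big)$ | long-run mean | no |
| QUIP (range of Theorem 4) | $O\big(\frac{N^2}{bA}+\sqrt{\frac{N}{nT}}\big)$ | every round, every path | yes |

## II. Related Works

### A. Bandit Learning With Age Metrics

The closest works are [1] and Li's LAES [2], which allows general interference constraints but has no energy budget. Both add a *linear* age term to an upper confidence bound. Wu and Li [3] combine a linear time-since-last-reward term with fairness queues, and Steiger and Li [4] replace such queues by head-of-line ages. These works prove achievable trade-offs. To our knowledge, neither the exact constant nor the minimax rate was known, even without an energy constraint. In that case we improve the trade-off term of [2], for our action sets, by a factor $N/p$.

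Quadratic age weights come from scheduling. Talak, Karaman, and Modiano [5] show that they are within a factor four of the optimal age when channel states are observed. Our finite-time drift argument builds on this idea. The bound on age in terms of service frequency, and the resulting square-root rule, are also classical; see [6]. Our contribution is a lossless analysis in the presence of unknown rewards and an unknown energy price.

### B. Bandit Learning With Resource Constraints

Virtual queues were combined with sleeping bandits in [7], and [8] obtains zero expected violation after a transient. Anytime knapsack constraints are studied in [9]. Exponential resource prices are used in [10], and exponential Lyapunov functions in [11]. Our estimator is MOSS [12], which [1] tested numerically and [13] adapts to unconstrained semi-bandits. The $\sqrt{N/(nT)}$ lower bound is known in related models [14]; we include a short proof.

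## III. System Model & Problem Formulation

### A. Model Selection

We use the model of [1] and make its distributional assumptions explicit. Energy is scaled so that $W_{\max}=1$.

In round $t\in\{0,\dots,T-1\}$ the device observes a state $\omega(t)=(s_i(t),W_i(t))_{i=0}^{N-1}$. Here $s_i(t)\in\{0,1\}$ indicates that model $i$ can answer in time, and $W_i(t)\in[0,1]$ is its energy cost. States are i.i.d. over rounds, with arbitrary dependence within a round, and $p_i=\Pr(s_i=1)>0$.

The device selects a set $S(t)$ of at most $n$ models with $s_i(t)=1$; selecting an overdue model would have no effect. It observes a click $a_i(t)$ with unknown mean $\mu_i$ for each $i\in S(t)$. Click vectors are i.i.d. and independent of the states.

We write $\mu(S)=\sum_{i\in S}\mu_i$, and likewise for other vectors. For a process $X$, let $\langle X\rangle=\frac1T\sum_{t<T}\mathbb E X(t)$. Let $N_i(t)$ count the selections of model $i$ before round $t$.

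### B. User Impatience and Energy Consumption

Impatience starts at $Z_i(0)=0$. We have $Z_i(t+1)=1$ if $i\in S(t)$, and $Z_i(t+1)=Z_i(t)+1$ otherwise. Put $Y(t)=\sum_iZ_i(t)$.

Round $t$ consumes $\eta(t)=\sum_{i\in S(t)}W_i(t)$. The backlog of [1] is
$$Q(0)=0,\qquad Q(t+1)=\max\{Q(t)+\eta(t)-b,0\}.$$
Since $\eta(t)\le n$, we assume $0<b\le n$ without loss of generality. A policy is *feasible* if $\langle\eta\rangle\le b$.

### C. Objectives

A *rule* draws a selection from a fixed distribution given the current state, and has expected energy at most $b$. Let $x_i$ be its probability of selecting $i$, and let $\rho^*$ be the maximum of $\mu\cdot x$ over rules. The optimal CTR is $\rho^*/n$. Our metrics are
$$\mathrm{Reg}=\frac{\rho^*-\langle\mu(S)\rangle}{n},\qquad \mathrm{Imp}=\langle Y\rangle .$$
A feasible policy viewed at a uniformly random round induces a rule, so its regret is nonnegative.

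For a price $\lambda\ge0$, put $u_i=\mu_i-\lambda W_i$, and let $H(\lambda,\omega)$ be the maximum of $u(S)$ over the selections allowed in state $\omega$. The empty selection is strictly within budget, so Lagrangian duality gives
$$\rho^*=\min_{\lambda\ge0}g(\lambda),\qquad g(\lambda)=\lambda b+\mathbb EH(\lambda,\omega).$$
The set $\Lambda^*$ of minimizers is a compact subset of $[0,n/b]$.

## IV. Algorithm Design

QUIP has two parameters, an impatience weight $\gamma$ and an energy scale $\theta$. Throughout,
$$0<\gamma\le b/(3N),\qquad \theta\ge4n .$$

### A. Bandit Learning With a Minimax Index

Let $K=nT/N$, and let $\bar\mu_{i,k}$ be the mean of the first $k$ observed clicks of model $i$. Set $\hat\mu_i(t)=U_i(N_i(t))$, where $U_i(0)=1$ and
$$U_i(k)=\min\Big\{1,\ \bar\mu_{i,k}+\sqrt{\ln^+(K/k)/k}\Big\}.\tag{1}$$

### B. Online Control With an Energy Balance

Let $\Gamma=\ln(1+2n/b)$ and $\bar B=2n+\theta\Gamma$. The balance and the price are
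$$B(0)=b,\quad B(t+1)=\min\{B(t)-\eta(t)+b,\ \bar B\},\quad \lambda(t)=e^{(\bar B-B(t))/\theta}-1.\tag{2}$$
A round is *idle* if $B(t)<n$, *low* if $n\le B(t)<2n$, and *normal* otherwise. Low and normal rounds are *active*. With $\phi(z)=z(z+1)/2$, the model utility is
$$\hat w_i(t)=\hat\mu_i(t)+\gamma\phi(Z_i(t))-(\lambda(t)+\zeta(t))W_i(t),\tag{3}$$
where $\zeta(t)=9\gamma Y(t)/(4b)$ in low rounds and $\zeta(t)=0$ otherwise.

*Remark 1.* The quantity $\phi(Z_i)$ is the total impatience accumulated by model $i$ since its last selection. The surcharge $\zeta$ pays in advance for the impatience of any idle rounds that the current decision causes.

### C. Integrated Algorithm Design

**Algorithm 1 (QUIP).** In each round:

1. Observe $\omega(t)$.
2. If the round is idle, select nothing. Otherwise select the $n$ in-time models with the largest positive utilities (3), or all such models if there are fewer than $n$.
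3. Observe the clicks, and update (1), (2), and the impatiences.

## V. Theoretical Analysis

### A. Main Theoretical Results

**Theorem 1 (Energy Consumption).** *Under QUIP, on every sample path and for every $t$,*
$$\sum_{\tau=0}^{t}\eta(\tau)\le b(t+1),\qquad Q(t)\le\bar B .$$

**Theorem 2 (User Impatience and Regret).** *For every $T$ and every rule with all $x_i>0$, QUIP satisfies*
$$n\,\mathrm{Reg}+\gamma\,\mathrm{Imp}\le\rho^*-\mu\cdot x+12\gamma\sum_i\frac1{x_i}+n\varepsilon,$$
$$\varepsilon=10\sqrt{\frac N{nT}}+\frac{7b}\theta+\frac{5\theta}{bT}.$$

*Proof Sketch of Theorems 1 & 2.* The device never spends more than its balance. For Theorem 2 we combine a quadratic impatience potential with an exponential energy potential, and charge each idle round to the preceding surcharge. A high price limits spending, which keeps the second-order drift small. The complete proof is in Appendix B.

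*Remark 2.* For $\theta=b\sqrt T+4n$ we have $\varepsilon\le22\sqrt{N/(nT)}+20n/(bT)$. The leading term contains no logarithm and does not depend on $b$ or the $p_i$. If some optimal rule selects every model with positive probability, then $\gamma=T^{-1/2}$ gives bounded impatience together with regret $O(T^{-1/2})$.

### B. The Optimal Trade-Off Between User Impatience & Regret

Fix $\lambda$ and $\omega$. List the values $u_j$ of the in-time models together with $n$ zeros, and let $h(\lambda,\omega)$ be the $n$-th largest entry. The loss from forcing an in-time model $i$ into the selection is $c_i(\lambda,\omega)=(h-u_i)^+$. Define
$$\Delta_i(\lambda)=\operatorname*{ess\,inf}_{\omega:\,s_i=1}c_i(\lambda,\omega),\qquad 
\kappa=\max_{\lambda\in\Lambda^*}\frac12\Big(\sum_i\sqrt{\Delta_i(\lambda)}\Big)^2 .$$

**Theorem 3 (Exact Trade-Off).** *Fix any instance.*

*(a) For every $\lambda\in\Lambda^*$, every feasible policy, including one that knows the instance, satisfies*
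$$\Big(n\,\mathrm{Reg}+\frac1T\sum_i\Delta_i(\lambda)\Big)\mathrm{Imp}\ge\frac12\Big(1-\frac1T\Big)^2\Big(\sum_i\sqrt{\Delta_i(\lambda)}\Big)^2 .$$

*(b) Let $T\to\infty$ with $\gamma\to0$, $\theta\sqrt\gamma\to\infty$, and $\theta/(T\sqrt\gamma)\to0$. Under QUIP,*
$$\sqrt\gamma\,\mathrm{Imp}\to\sqrt\kappa,\qquad n\,\mathrm{Reg}/\sqrt\gamma\to\sqrt\kappa .$$

*(c) If $A\to\infty$ and $A=o(\sqrt T)$, the least regret of a feasible policy with $\mathrm{Imp}\le A$ is $(\kappa+o(1))/(nA)$.*

*Proof Sketch of Theorem 3.* Part (a) follows from duality and Cauchy–Schwarz. For (b), we show that the price concentrates near $\Lambda^*$ and that $Z_i$ rarely exceeds $\sqrt{2\Delta_i(\lambda(t))/\gamma}$. Over a refresh cycle, impatience averages half of its peak. The complete proof is in Appendix C.

*Remark 3.* Part (b) needs neither a unique price nor a finite state space. The choice $\theta=\sqrt T$ works whenever $1/T\ll\gamma\ll1$. Thus QUIP reaches the frontier without knowing $\kappa$, which is needed only to aim at a prescribed $A$. The convergence is not claimed to be uniform over instances.

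*Remark 4.* Take $N=2$, $n=1$, $b=1/2$, unit costs, $p_0=1/2$, $p_1=1$, and $\mu_0>\mu_1$. Then $\Lambda^*=[\mu_1,\mu_0]$, $\Delta_0=0$, and $\Delta_1(\lambda)=\lambda-\mu_1$ on $\Lambda^*$, so the maximum in $\kappa$ matters. A policy that meets the budget on every path earns at most $\mu_1T/2+(\mu_0-\mu_1)\mathbb E\min\{T/2,\mathrm{Bin}(T,1/2)\}$. Its regret is therefore $\Omega(T^{-1/2})$. For such policies, (c) cannot extend to $A\gg\sqrt T$ in general.

**Proposition 1 (Linear Weights).** *For every $N\ge3$ there is an instance with $n=1$ and $\kappa\le1$ on which DONUT, with $v=V/\alpha$, satisfies*
$$\liminf_{v\to\infty}\ \liminf_{T\to\infty}\ \mathrm{Reg}\cdot\mathrm{Imp}\ge(N-2)/4 .$$

The proof is in Appendix E.

We turn to the worst case. Fix $N,n,b,T$ and $p\in(0,1]$, and consider all instances with $\min_ip_i\ge p$. Call an algorithm *admissible* if, on each of them, $\mathrm{Imp}\le A$ and, almost surely, $\sum_{t<T}\eta(t)\le bT$ and $\max_{t\le T}Q(t)\le\bar Q$. Let $\mathcal R$ be the least worst-case regret of an admissible algorithm.

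**Theorem 4 (Minimax Trade-Off).** *Let $N\ge2n$, $m=\min\{b,np\}$, $48N^2/m\le A\le NT/16$, and $8n\Gamma\le\bar Q\le\infty$. Then*
$$\max\Big\{\frac{N^2}{64bA},\ \frac1{32}\sqrt{\frac N{nT}},\ \frac{b\,\mathbb 1\{b\le n/4\}}{1028\,\bar Q}\Big\}\le\mathcal R\le\frac{98N^2}{bA}+44\sqrt{\frac N{nT}}+\frac{28b\Gamma}{\bar Q}.$$
*QUIP attains the upper bound with parameters that depend only on $N,n,b,T,A,\bar Q$. In particular, for $\bar Q=\infty$,*
$$\mathcal R=\Theta\Big(\frac{N^2}{bA}+\sqrt{\frac N{nT}}\Big).$$
*If instead $T\ge4$, $A\le NT/16$, and $A<3N^2/(16m)$, then no algorithm is admissible.*

*Proof Sketch of Theorem 4.* We apply Theorem 2 to a rule that inserts each model at rate $24N/A$. The three lower bounds use expensive poor models, nearly indistinguishable accuracies, and fluctuating costs, respectively. The complete proof is in Appendix D.

*Remark 5.* The powers of $N$ above are necessary, and the bounds printed in [1] omit factors of $N$. For example, take $n=1$, $p_i=1$, unit costs, budget $2$, and slack $1$. The printed impatience bound tends to $2N$ as $\alpha\to\infty$, whereas Lemma 2 below forces long-run impatience at least $N^2/2$. The printed learning term likewise lacks the factor $\sqrt N$. Table I therefore quotes [1] with $N$ and $n$ fixed, and Proposition 1 analyzes DONUT directly.

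## VI. Conclusion

We determined the trade-off between regret and user impatience in energy-aware model selection. The answer is asymptotically exact on each instance for $1\ll A\ll\sqrt T$, and tight up to universal constants in the minimax range of Theorem 4. One index algorithm attains both while meeting the budget in every round. The exact frontier at a fixed finite $A$, and the remaining gap in the backlog term, are not settled here.

## Appendix A: Auxiliary Lemmas

**Lemma 1.** *Under any policy, the estimates (1) satisfy*
$$\mathbb E\max_{t<T}(\mu_i-\hat\mu_i(t))^+\le4/\sqrt K,\qquad \langle\hat\mu(S)-\mu(S)\rangle\le6\sqrt{nN/T}.$$

*Proof.* Extended by fresh draws, the observed clicks of each model form an i.i.d. sequence. We use [15, Lemma 9.3]: if $\bar X_k$ is the mean of the first $k$ of a sequence of independent centered 1-subgaussian variables, $K>1$, and $y>0$, then
$$\Pr\Big(\exists k\ge1:\ \bar X_k+\sqrt{4\ln^+(K/k)/k}+y\le0\Big)\le\frac{15}{Ky^2}.$$
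Apply this to twice the centered clicks. It gives $\Pr(\sup_k(\mu_i-U_i(k))>y)\le4/(Ky^2)$. Integrating $\min\{1,4/(Ky^2)\}$ proves the first claim, which is trivial for $K\le1$.

First selections contribute at most $\min\{N,nT\}\le\sqrt{nNT}$ to the total overestimate. For $k\ge1$,
$$U_i(k)-\mu_i\le K^{-1/2}+\sqrt{\ln^+(K/k)/k}+(\bar\mu_{i,k}-\mu_i-K^{-1/2})^+ .$$
The first terms total at most $nT/\sqrt K$. For each model, the second terms total at most $\int_0^K\sqrt{\ln(K/k)/k}\,dk=\sqrt{2\pi K}$. By Hoeffding's inequality, the third terms have expected total at most
$$\int_{K^{-1/2}}^\infty\sum_{k\ge1}e^{-2ky^2}dy\le\int_{K^{-1/2}}^\infty\frac{dy}{2y^2}=\frac{\sqrt K}2$$
per model. Since $nT/\sqrt K=N\sqrt K=\sqrt{nNT}$, the sum is at most $(2.5+\sqrt{2\pi})\sqrt{nNT}\le6\sqrt{nNT}$. ∎

A *cycle* of model $i$ is a maximal interval of rounds in which $Z_i$ takes the successive values $1,2,\dots,\ell$. The last cycle may be cut off by the horizon.

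**Lemma 2.** *Under any policy, $\sum_{\tau<t}Z_i(\tau)\ge(t-1)^2/(2(N_i(t)+1))$ for $t\ge1$. Hence, with $y_i=(\mathbb EN_i(T)+1)/T$,*
$$\mathrm{Imp}\ge\frac12\Big(1-\frac1T\Big)^2\sum_i\frac1{y_i}.$$

*Proof.* Rounds $1,\dots,t-1$ split into at most $N_i(t)+1$ cycles, and a cycle of length $\ell$ contributes at least $\ell^2/2$. Apply Cauchy–Schwarz, and then Jensen's inequality. ∎

**Lemma 3.** *If $0<r\le\min\{b,n\min_ip_i\}/N$, some rule has all $x_i\ge r$ and $\rho^*-\mu\cdot x\le2nNr/b$.*

*Proof.* Draw a uniform $n$-subset of the models, and keep each in-time member $i$ with probability $rN/(np_i)$. The resulting set $C$ contains each model with probability $r$. Independently, draw $S^*$ from an optimal rule with probability $1-rN/b$, and otherwise let $S^*=\emptyset$.

Select $C\cup S^*$, after deleting at most $|C|$ members of $S^*\setminus C$ to respect the size limit. The expected energy is at most $(1-rN/b)b+rN=b$. The expected loss is at most $\rho^*rN/b+rN\le2nNr/b$. ∎

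## Appendix B: Proof of Theorems 1 and 2

**Energy.** Idle rounds spend nothing, and active rounds spend at most $n\le B(t)$. Thus $B(t)\ge b$ for all $t$. By (2),
$$\sum_{\tau=s}^t(\eta(\tau)-b)\le B(s)-B(t+1).$$
The right side is at most $0$ for $s=0$, and at most $\bar B$ for every $s$. Since $Q(t+1)$ is the positive part of the largest such sum, Theorem 1 follows.

From (2), $\theta\ge4n$, and $b\le n$ we also obtain
$$1\le\lambda(t)+1\le e^{1/2}(1+2n/b)\le5n/b,\qquad \lambda(t)\ge2n/b\ \text{ in idle and low rounds}.\tag{4}$$

**A basic inequality.** Define
$$\Phi(t)=\sum_{i\in S(t)}\phi(Z_i(t)),\qquad M(t)=\hat\mu(S(t))+\gamma\Phi(t)-\lambda(t)\eta(t).$$
The nonnegative potential $\sum_iZ_i(Z_i-1)/2$ starts at zero and has increments $Y-\Phi$. Hence
$$\langle\Phi\rangle\le\mathrm{Imp}.\tag{5}$$
In active rounds, $M-\zeta\eta$ is the largest total utility of any selection. So $M\ge\zeta\eta\ge0$ in all rounds. This gives $\lambda\eta\le n+\gamma\Phi$, and therefore
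$$(\lambda+1)\eta^2\le2n\eta+n\gamma\Phi.\tag{6}$$

Let $X=\bar B-B$ and $d=\eta-b$, so that $X(t+1)=(X(t)+d(t))^+$. The function $\Psi(z)=\theta(e^{z/\theta}-1)-z$ has its minimum $0$ at $z=0$. Using $e^y\le1+y+y^2$ for $y\le1$,
$$\Psi(X(t+1))-\Psi(X(t))\le\lambda d+(\lambda+1)d^2/\theta .$$
Sum over $t$. Use $d^2\le\eta^2+b^2$, $\Psi(X(0))\le5n\theta/b$, $\langle\eta\rangle\le b$, and (4)–(6) to get
$$\langle\lambda(b-\eta)\rangle\le\frac{5n\theta}{bT}+\frac{7nb}\theta+\frac n\theta\gamma\,\mathrm{Imp}.$$
Now $\rho^*-\hat\mu(S)=(\rho^*-\lambda b-M)+\gamma\Phi+\lambda(b-\eta)$. With Lemma 1 and (5), this yields
$$n\,\mathrm{Reg}\le\langle\rho^*-\lambda b-M\rangle+\Big(1+\frac n\theta\Big)\gamma\,\mathrm{Imp}+n\varepsilon-4\sqrt{\frac{nN}T}.\tag{7}$$
Put $J=\rho^*-\lambda b-M+\frac94\gamma Y$. Since $n/\theta\le1/4$,
$$n\,\mathrm{Reg}+\gamma\,\mathrm{Imp}\le\langle J\rangle+n\varepsilon-4\sqrt{nN/T}.\tag{8}$$

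**Idle rounds.** Suppose an active round $t_0$ is followed by $k\ge1$ idle rounds. Then $t_0$ is low, and
$$n>B(t_0+k)\ge n-\eta(t_0)+kb,$$
so $k<\eta(t_0)/b\le n/b$. In these rounds $Y\le Y(t_0)+Nn/b$. By (4) and $\gamma\le b/(3N)$, each of them has
$$J\le-n+\tfrac94\gamma Y(t_0)+\tfrac94\gamma Nn/b\le\tfrac94\gamma Y(t_0).$$
Their total is at most $\zeta(t_0)\eta(t_0)$. Initial idle rounds have $t<n/b$ and $Y=Nt$, so $J\le0$ there. Therefore
$$\langle J\rangle\le\langle\mathbb 1_{\rm active}(J+\zeta\eta)\rangle.\tag{9}$$

**Active rounds.** Let $\mathbb E_t$ denote expectation given the history before $\omega(t)$ is revealed. This history determines $Z,\hat\mu,\lambda,\zeta$, and the type of the round. In a normal round, comparison with the given rule yields
$$\mathbb E_tJ\le\rho^*-\hat\mu\cdot x+\gamma\sum_i\Big(\frac94Z_i-\frac{x_i}2Z_i^2\Big).$$
In a low round, compare with the selection that follows the rule with probability $1/2$ and is empty otherwise. Since $\zeta b/2=\frac98\gamma Y$,
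$$\mathbb E_t[J+\zeta\eta]\le\rho^*-\frac{\lambda b}2+\gamma\sum_i\Big(\frac{27}8Z_i-\frac{x_i}4Z_i^2\Big).$$
Here $\rho^*-\lambda b/2\le0\le\rho^*-\mu\cdot x$ by (4).

Completing the square gives $\frac{27}8z-\frac{x_i}4z^2\le\frac{12}{x_i}-\frac{x_i}{100}z^2$, which covers both cases. Lemma 1 and $\sum_ix_i\le n$ give $\langle\sum_ix_i(\mu_i-\hat\mu_i)^+\rangle\le4\sqrt{nN/T}$. Substituting into (8) and (9),
$$n\,\mathrm{Reg}+\gamma\,\mathrm{Imp}+\frac\gamma{100}\sum_ix_i\langle\mathbb 1_{\rm active}Z_i^2\rangle\le\rho^*-\mu\cdot x+12\gamma\sum_i\frac1{x_i}+n\varepsilon.\tag{10}$$
This implies Theorem 2. ∎

## Appendix C: Proof of Theorem 3

We have $h\ge0$ and $H=nh+\sum_{j:s_j=1}(u_j-h)^+$. Thus every allowed selection satisfies
$$u(S)\le H-\sum_{i\in S}c_i.\tag{11}$$
Conversely, each in-time model $i$ lies in a selection with $u(S)\ge H-c_i$. To see this, take the $n$ largest entries of the list that defines $h$. If $u_i$ is not among them, substitute it for the smallest.

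Both $h$ and $u_i$ are nonincreasing and 1-Lipschitz in $\lambda$. Hence $c_i$ and $\Delta_i$ are 1-Lipschitz in $\lambda$.

**Part (a).** Average (11) at $\lambda\in\Lambda^*$ and use $\langle\eta\rangle\le b$. This gives $n\,\mathrm{Reg}\ge\sum_i\Delta_i(\lambda)\,\mathbb EN_i(T)/T$, that is,
$$n\,\mathrm{Reg}+\frac1T\sum_i\Delta_i(\lambda)\ge\sum_i\Delta_i(\lambda)y_i .$$
Multiply by the bound of Lemma 2 and apply Cauchy–Schwarz.

**Part (b).** Implicit constants may depend on the instance. The hypotheses imply $\theta\to\infty$, $\gamma T\to\infty$, and $\varepsilon=o(\sqrt\gamma)$. Let $\tau$ be an independent uniform round, so that $\langle X\rangle=\mathbb EX(\tau)$.

*Step 1: Moments.* Apply (10) to the rule of Lemma 3 with $r=\sqrt\gamma$. The right side is $O(\sqrt\gamma)$, so $\mathrm{Imp}=O(\gamma^{-1/2})$ and $\langle\mathbb 1_{\rm active}Z_i^2\rangle=O(1/\gamma)$. Idle runs have length at most $n/b$, and $Z_i$ grows by at most one per round. Hence
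$$\langle Z_i^2\rangle=O(1/\gamma).\tag{12}$$

*Step 2: The price.* In normal rounds, $M\ge H(\lambda,\omega)-\sum_i(\mu_i-\hat\mu_i)^+$, and $\mathbb E_tH=g(\lambda)-\lambda b$. In other rounds, $\rho^*-\lambda b-M\le-n$ by (4). Lemma 1 and (7) give
$$n\,\mathrm{Reg}+\big\langle\mathbb 1_{\rm normal}(g(\lambda)-\rho^*)+n\mathbb 1_{\rm not\ normal}\big\rangle\le(1+o(1))\gamma\,\mathrm{Imp}+o(\sqrt\gamma).\tag{13}$$
All terms on the left are nonnegative, and the right side tends to zero. So round $\tau$ is normal with probability tending to one. Since $g$ is continuous and $\lambda(t)\in[0,5n/b]$, also $\operatorname{dist}(\lambda(\tau),\Lambda^*)\to0$ in probability.

*Step 3: The estimates.* The sum $\sum_{t<T}Z_i(t)$ has mean $O(T/\sqrt\gamma)$. Lemma 2, Markov's inequality, and $\gamma T\to\infty$ imply $N_i(\tau)/\sqrt T\to\infty$ in probability. By the strong law of large numbers and $K\le T$, we have $\sup_{k\ge\sqrt T}|U_i(k)-\mu_i|\to0$ in probability. Therefore $e(t)=\|\hat\mu(t)-\mu\|_1$ satisfies $e(\tau)\to0$ in probability.

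*Step 4: Models are rarely overdue for a refresh.* In a normal round with $s_i=1$, compare the chosen set with the best selection containing $i$:
$$H-c_i+\gamma\phi(Z_i)-e\le M\le H+\gamma\Phi+e .$$
Thus
$$\gamma\phi(Z_i)\le c_i(\lambda,\omega)+\gamma\Phi+2e.\tag{14}$$
Fix $\delta>0$. There is $q>0$ such that
$$\Pr\big(s_i=1,\ c_i(\lambda,\omega)\le\Delta_i(\lambda)+\delta\big)\ge q\qquad\text{for all }\lambda\in[0,5n/b].$$
Indeed, on a finite $\delta/3$-net, the corresponding probabilities with tolerance $\delta/3$ are positive by the definition of $\Delta_i$. The Lipschitz property extends this to every $\lambda$.

The current state is independent of the history. Hence (14) gives
$$q\Pr\big(\tau\text{ normal},\ \gamma\phi(Z_i(\tau))>\Delta_i(\lambda(\tau))+2\delta\big)\le\Pr\big(\gamma\Phi(\tau)+2e(\tau)>\delta\big).$$
The right side tends to zero by Step 3 and $\langle\gamma\Phi\rangle\le\gamma\,\mathrm{Imp}\to0$.

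Put $f_i(t)=\sqrt{2\Delta_i(\lambda(t))}$. Since $\phi(z)\ge z^2/2$ and $\delta$ is arbitrary, $(\sqrt\gamma Z_i(\tau)-f_i(\tau))^+\to0$ in probability. By (12), these variables are uniformly integrable, so
$$\big\langle(\sqrt\gamma Z_i-f_i)^+\big\rangle\to0.\tag{15}$$

*Step 5: Averaging over cycles.* Let $w=(\theta/\sqrt\gamma)^{1/2}$, so that $w\sqrt\gamma\to\infty$ and $w/\theta\to0$. On a cycle of length $\ell>w$,
$$\sum Z_i=\frac3{2\ell+1}\sum Z_i^2\le\frac3{2w}\sum Z_i^2 .$$

Now take a cycle of length $\ell\le w$. The price changes by at most $5n^2/(b\theta)$ per round. Hence $f_i$ varies over the cycle by at most a deterministic $\nu=o(1)$. Let $v$ be the maximum of $f_i/\sqrt\gamma$ on the cycle. For any $\delta>0$,
$$\ell^2\le(1+\delta)v\ell+(1+1/\delta)^2\big((\ell-v)^+\big)^2,$$
as one sees by separating the cases $\ell\le(1+\delta)v$ and $\ell>(1+\delta)v$. Also $((\ell-v)^+)^2\le2\sum_{z=1}^\ell(z-v)^+$, and $\sum Z_i=(\ell+\ell^2)/2$ on the cycle. Summing over all cycles gives
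$$\sqrt\gamma\langle Z_i\rangle\le\frac{\sqrt\gamma}2+\frac{1+\delta}2\big(\langle f_i\rangle+\nu\big)+\Big(1+\frac1\delta\Big)^2\big\langle(\sqrt\gamma Z_i-f_i)^+\big\rangle+\frac{3\sqrt\gamma}{2w}\langle Z_i^2\rangle .$$
The last two terms vanish by (15) and (12). Step 2 gives $\limsup\sum_i\langle f_i\rangle\le2\sqrt\kappa$. Letting $\delta\to0$ yields $\limsup\sqrt\gamma\,\mathrm{Imp}\le\sqrt\kappa$, and then (13) yields $\limsup n\,\mathrm{Reg}/\sqrt\gamma\le\sqrt\kappa$.

Since $\mathrm{Imp}=o(T)$, part (a) gives $\liminf n\,\mathrm{Reg}\cdot\mathrm{Imp}\ge\kappa$. Both quantities are nonnegative, so both converge to $\sqrt\kappa$.

**Part (c).** The lower bound follows from (a). For the upper bound, apply (b) with $\theta=\sqrt T$ and $\gamma=(\kappa+\delta)/A^2$, where $\delta>0$ is fixed. Then $\mathrm{Imp}/A\to\sqrt{\kappa/(\kappa+\delta)}<1$ and $nA\,\mathrm{Reg}\to\sqrt{\kappa(\kappa+\delta)}$. Let $\delta\to0$. ∎

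## Appendix D: Proof of Theorem 4

The assumptions imply $T\ge16A/N\ge768N/n$.

**Upper bound.** Set
$$L=\frac{49N^2}{bA}+22\sqrt{\frac N{nT}}+\frac{14b\Gamma}{\bar Q},\qquad\gamma=\frac{2nL}A,\qquad\theta=\min\Big\{b\sqrt T+4n,\ \frac{\bar Q}{2\Gamma}\Big\}.$$
Then $\theta\ge4n$ and $\bar B\le2n+\bar Q/2\le\bar Q$. Also $L<4$, so $\gamma\le8nb/(48N^2)\le b/(3N)$. Theorem 1 gives both energy requirements. Further,
$$\varepsilon\le22\sqrt{\frac N{nT}}+\frac{14b\Gamma}{\bar Q}+\frac{20n}{bT},\qquad\frac{20n}{bT}\le\frac{N^2}{bA}.$$
Apply Theorem 2 to the rule of Lemma 3 with $r=24N/A\le m/N$:
$$n\,\mathrm{Reg}+\gamma\,\mathrm{Imp}\le\frac{48nN^2}{bA}+\frac{\gamma A}2+n\varepsilon\le2nL=\gamma A .$$
Both terms on the left are nonnegative. Hence $\mathrm{Imp}\le A$ and $\mathrm{Reg}\le2L$.

In the next three constructions, all models are always in time.

**Cost of impatience.** Give $n$ models accuracy $3/4$ and cost $b/n$. Give the other $k=N-n\ge N/2$ models accuracy $1/4$ and cost $1$. Then $\rho^*=3n/4$, and $\lambda=3n/(4b)$ lies in $\Lambda^*$. At this price the first group has $\Delta_i=0$, and the second has $\Delta_i=\Delta:=\lambda-1/4\ge n/(2b)$. Theorem 3(a), with $(1-1/T)^2\ge1/2$, gives
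$$n\,\mathrm{Reg}\ge k\Delta\Big(\frac k{4A}-\frac1T\Big)\ge\frac N2\cdot\frac n{2b}\cdot\frac N{16A}=\frac{nN^2}{64bA}.$$

**Cost of learning.** Let costs be zero, clicks be independent, and $\delta=\frac14\sqrt{N/(nT)}\le\frac14$. Under $P_I$, models in $I$ have accuracy $1/2+\delta$ and the others have accuracy $1/2$. Suppose $\mathrm{Reg}\le\delta/8$ whenever $|I|\in\{n,n+1\}$. Then $\mathbb E_I\sum_{i\in I}N_i(T)\ge7nT/8$ for all these sets.

Draw a uniform $n$-set $I$ and a uniform $j\notin I$. Averaged over this draw,
$$\mathbb E_IN_j(T)\le\frac{nT}{8(N-n)}\le\frac{nT}{4N}\le\frac T8,\qquad \mathbb E_{I\cup\{j\}}N_j(T)\ge\frac{7nT}{8(n+1)}\ge\frac{7T}{16}.$$
So the average total variation distance between $P_I$ and $P_{I\cup\{j\}}$ is at least $5/16$.

By the chain rule, $\mathrm{KL}(P_I\|P_{I\cup\{j\}})\le4\delta^2\mathbb E_IN_j(T)$. Pinsker's and Jensen's inequalities then bound the same average by $\delta\sqrt{nT/(2N)}=1/(4\sqrt2)<5/16$. This contradiction proves $\mathcal R\ge\delta/8$.

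**Cost of a bounded backlog.** Let $b\le n/4$ and $\bar Q<\infty$. All accuracies equal $1/2$. With probability $2b/n$ a round is *cheap* and all costs are $1/2$; otherwise all costs are $1$. Selecting $n$ models in exactly the cheap rounds shows $\rho^*\ge b$.

Let $F$ be the total energy spent in cheap rounds. The expected total reward is at most $(bT+\mathbb EF)/2$. Put $G(t)=\frac n2\mathbb 1\{t\text{ cheap}\}$, which has mean $b$ and variance at least $nb/4$. Then
$$nT\,\mathrm{Reg}\ge\tfrac12\,\mathbb E\Big[\sum_{t<T}G(t)-F\Big].$$
Cheap spending in round $t$ is at most $G(t)$. On a block of $w$ rounds it is also at most $bw+\bar Q$. The block therefore contributes at least $(D-\bar Q)^+$ to the bracket, where $D=\sum_{\rm block}(G(t)-b)$.

Take $w=\lceil256\bar Q^2/(nb)\rceil\le257\bar Q^2/(nb)$. Then $\sigma^2=\operatorname{Var}D\ge64\bar Q^2$, and $\mathbb ED^4\le3\sigma^4+(n/2)^2\sigma^2\le4\sigma^4$. Hölder's inequality gives $\mathbb E|D|\ge\sigma/2$. Thus $\mathbb ED^+\ge2\bar Q$, and $\mathbb E(D-\bar Q)^+\ge\bar Q$.

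If $T\ge w$, there are at least $T/(2w)$ disjoint blocks, so $\mathrm{Reg}\ge\bar Q/(4nw)\ge b/(1028\bar Q)$. If $T<w$, then $b/\bar Q\le\sqrt{257b/(nT)}\le6\sqrt{N/(nT)}$, and the learning bound implies the claim.

**Unattainable impatience.** Let all costs be $1$, and let all models be in time simultaneously with probability $p$ and overdue otherwise. A feasible policy has $\sum_iy_i\le m+N/T$. For $T\ge4$, Lemma 2 gives $4A(m+N/T)\ge N^2$. With $A\le NT/16$, this forces $A\ge3N^2/(16m)$. ∎

## Appendix E: Proof of Proposition 1

Let $n=1$, let all costs be zero, and let all models always be in time. Take $\mu_0=3/4$, $\mu_1=1/4$, and $\mu_i=3/4-\delta$ for $i\ge2$, where $\delta=1/(2N^2)$. Then $\kappa=\frac14(1+(N-2)/N)^2\le1$.

DONUT's queue stays at zero. It therefore selects a maximizer of $v\hat\mu_i+Z_i$, where now $\hat\mu_i=\min\{1,\bar\mu_{i,N_i(t)}+\sqrt{\log t/N_i(t)}\}$.

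Suppose that $v(\hat\mu_j-\hat\mu_i)\le G$ for all $j$ from some round on. Once $Z_i>G$, any other model that is selected cannot be selected again before $i$, because its impatience then trails $Z_i$ by more than $G$. So later cycles of $i$ have length at most $G+N$.

Taking $G=v$ shows that every $N_i(t)$ grows linearly. Hence $\hat\mu_i(t)\to\mu_i$ almost surely. Eventually $G=v\delta+1$ is valid for each $i\ge2$, so each of these models has limiting frequency at least $1/(v\delta+N+1)$.

Eventually, model 1 is selected only when $Z_1\ge v/2-1+Z_0\ge v/2$. Its cycles have bounded length, so its limiting average impatience is at least $v/4$. Fatou's lemma gives
$$\liminf_{T\to\infty}\mathrm{Reg}\cdot\mathrm{Imp}\ge\frac{(N-2)\delta}{v\delta+N+1}\cdot\frac v4 .$$
Let $v\to\infty$. ∎
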